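# Arbitrary overfitting phases in minimal-change continual learning of one-hidden-layer ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual learning (CL) can fail in two directions: new learning can erase old skills, and old learning can spoil new ones. For networks with task-specific readouts, Shan, Li and Sompolinsky predicted that the second failure is catastrophic at loads $1<\alpha<\gamma_{\rm sim}^{-2}$, where $\gamma_{\rm sim}$ is a task-similarity order parameter (OP). We ask how much of this prediction can be made a theorem. We study one-hidden-layer ReLU networks that fit a second task by the smallest change of their hidden weights, and use no Gaussian or replica approximation. First, the interference is real. For any well-conditioned, linearly independent inputs labeled by two independent random teachers, and at every load $\alpha>1$, forgetting vanishes while the test loss grows at least as a power of the dataset size. Second, no formula in $\gamma_{\rm sim}$ locates this phase for general data. For every $\gamma\in(0,1]$ and every closed subset $S$ of $(1,\infty)$, we construct task pairs with $\gamma_{\rm sim}\to\gamma$ whose test loss diverges at a load $\alpha>1$ exactly when $\alpha\in S$. The construction uses clusters of nearly identical inputs. In particular, asymptotically identical tasks can interfere catastrophically at every load above one.

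## 1 Introduction

A learner that meets tasks one after another must protect what it knows while remaining able to learn. Two standard protections are to penalize weight changes [2] and to give each task its own readout ("multi-head" CL).

Shan, Li and Sompolinsky [1] analyzed the combination for two tasks and one hidden layer. They found three regimes as a function of the load $\alpha$, the number of examples per hidden neuron. For $\alpha<1$, a new readout suffices. For $1<\alpha<\alpha_c$, the old task is retained, but the new readout and its test loss diverge. They called this *catastrophic anterograde interference*, and the regime the *overfitting* phase. For $\alpha>\alpha_c$, the network generalizes again. Under simplifying assumptions they obtained $\alpha_c=\gamma_{\rm sim}^{-2}$, in good agreement with their numerical results.

For nonlinear networks, this picture rests on the replica method, a Gaussian approximation, and a heuristic identification of two kernels. Two questions therefore remain. Does the overfitting phase exist in an actual ReLU network? And can the law for $\alpha_c$, or some corrected law in the same OP, hold without assumptions on the data?

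We answer both for a learner that makes the minimal weight change. Theorem 1 proves a polynomial lower bound on the test loss at every $\alpha>1$, for independent teacher tasks on well-conditioned inputs. Theorem 2 shows that, once nearly identical inputs are allowed, the overfitting phase can be any closed set of loads above one, at any positive value of $\gamma_{\rm sim}$. A single critical load need not exist.

## 2 Minimal-Change Framework of Multi-Head CL

Task $t\in\{1,2\}$ has $P$ unit-norm inputs, the rows of $X_t$, and labels $Y_t\in\mathbb R^P$. A network with hidden weights $W=(w_1,\dots,w_N)$ and readout $a\in\mathbb R^N$ has outputs $\phi(XW)a$, where $\phi(h)=\max(h,0)$ acts entrywise. Under the prior, $w_i\sim\mathcal N(0,I)$ and $a\sim\mathcal N(0,I/N)$ independently. This is the model of [1] with $\sigma=1$ and the normalizing factors absorbed. We set $N=\lfloor P/\alpha\rfloor$ and let $P\to\infty$.

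Norms are Euclidean or Frobenius unless marked. "Whp" means with probability tending to one, and $O_p$ denotes a bound in probability.

The network learns task 1 by sampling $(W_1,a_1)$ from the zero-temperature Gibbs posterior, that is, the prior conditioned on $\phi(X_1W)a=Y_1$. A *solution* of task 2 is a pair $(a,\Delta)$ with
$$\phi(X_2(W_1+\Delta))\,a=Y_2 .$$
Let $D$ be the infimum of $\|\Delta\|$ over solutions. Following [1], we identify an infinite weight-change penalty with minimal change. A *minimal-change learner* returns any solution $(a_2,\Delta)$ with $\|\Delta\|\le D+1$. Its choice may depend on $W_1$, task 2 and independent randomness. The slack allows for an infimum that is not attained. Write $W_2=W_1+\Delta$.

Forgetting and the test loss on task 2 are
$$F=\frac{\|\phi(X_1W_2)a_1-Y_1\|^2}{\|Y_1\|^2},\qquad G=\frac{\mathbb E_g\|\phi(X_2W_2+\nu\mathbf 1g^\top)a_2-Y_2\|^2}{\|Y_2\|^2},$$
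where $g\sim\mathcal N(0,I_N)$ and $\nu>0$ is fixed. As in the target-distractor experiments of [1], the test inputs are perturbed training inputs. Here they are displaced by $\nu$ along a new direction, in which the weights keep their prior law. We write $G^0$ for the test loss of a network that learns task 2 alone by sampling its posterior.

## 3 Networks Learning Unrelated Tasks

### 3.1 A Lower Bound on Anterograde Interference

**Theorem 1.** *Fix $\alpha>1$ and $\Lambda\ge1$, and suppose $\Lambda^{-2}I\preceq X_tX_t^\top\preceq\Lambda^2I$ for $t=1,2$. Let $Y_1,Y_2$ be the outputs of two independent width-$N$ teachers drawn from the prior.*

1. *For any deterministic $R\in[1,P^{1/20}]$, whp every solution with $\|a\|\le R$ satisfies*
$$\|\Delta\|>\Big(1+\frac1{288\Lambda^4R^2}\Big)D .$$
2. *For every minimal-change learner, whp $\|a_2\|^2\ge P^{1/10}$ and $G\ge P^{1/11}$. In contrast, $F=O_p(1/P)$ and $G^0=O_p(1)$.*

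No relation between $X_1$ and $X_2$ is assumed. The exponents are not optimized.

### 3.2 Why the Readout Diverges

The minimization is nonconvex, and the proof (SI A) never solves it. Suppose a nearly minimal solution has a moderate readout. Attach about $P^{1/3}$ extra random neurons that imitate the teacher, and subtract their output. The enlarged network now outputs almost zero.

Such a network can fit any labels, by producing a tiny multiple of them and amplifying it with a huge readout. The extra neurons can also take over part of the weight change, which strictly lowers its cost. Yet so few random neurons are of almost no help in fitting labels that are independent of them. An independent copy of task 2 would therefore be strictly cheaper than task 2 itself, contradicting the symmetry between the two.

## 4 Networks Learning Similar Tasks

### 4.1 The Similarity OP

Suppose the two tasks share their inputs $X$, and let $K=\mathbb E_w\,\phi(Xw)\phi(Xw)^\top$. Two of the three terms in the OP of [1] then cancel, leaving
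$$\gamma_{\rm sim}=\frac{Y_1^\top K^{-1}Y_2}{\sqrt{(Y_1^\top K^{-1}Y_1)(Y_2^\top K^{-1}Y_2)}} .$$
The supplement of [1] uses the square of this cosine. Since we obtain every value in $(0,1]$, the difference does not matter here.

### 4.2 Every Closed Set Is an Overfitting Phase

**Theorem 2.** *Let $\gamma\in(0,1]$, and let $S$ be closed in $(1,\infty)$. There is a sequence of random task pairs with $P\to\infty$, not depending on the width, with the following properties. The two tasks share the same linearly independent inputs, and*
$$\gamma_{\rm sim}\to\gamma,\qquad Y_t^\top K^{-1}Y_t/P\to1,\qquad \|Y_2-\gamma Y_1\|/\|Y_1\|\to0 .$$
*For every $\alpha>1$ and every minimal-change learner, $F\to0$, and:*

1. *if $\alpha\in S$, then $\|a_2\|\to\infty$ and $G\to\infty$;*
2. *if $\alpha\notin S$, then $\|a_2-\gamma a_1\|\to0$ and whp $G\le C_\nu$.*

*If $\gamma=1$, then also whp $G^0\le C_\nu$ at every $\alpha>1$. Limits are in probability, and $C_\nu$ depends only on $\nu$.*

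Three choices illustrate the range of behaviors.

| Choice | Overfitting loads predicted by $\alpha_c=\gamma_{\rm sim}^{-2}$ | Actual overfitting loads |
|---|---|---|
| $\gamma=1$, $S=(1,\infty)$ | none | all $\alpha>1$ |
| $\gamma=0.01$, $S=\emptyset$ | $1<\alpha<10^4$ | none |
| $\gamma=1$, $S=[2,3]\cup[4,5]\cup\cdots$ | none | infinitely many separate intervals |

### 4.3 Near-Duplicate Inputs Create a Hierarchy of Constraints

Consider two inputs at distance $\epsilon$. The slope of the output between them is of order one. Changing this slope by order one costs only order $\epsilon$ in squared weight change, because it suffices to shift the neurons whose kink lies between the two inputs. Clusters of very different radii therefore impose constraints of very different stiffness. The minimal-change learner uses its $N$ unpenalized readout weights on the stiffest constraints first.

Order the constraints by stiffness. If the stiffness drops sharply near the $N$-th constraint, the readout must solve a nearly square linear system, which amplifies even a tiny change of labels. If instead the $N$-th constraint lies well inside a plateau, the system is overdetermined and stable. We place the drops near positions $P/\alpha$ for $\alpha\in S$ (SI B).

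## 5 Discussion

**Related Works.** The closest work is [1], which discovered the overfitting phase using kernel renormalization [3]. Ingrosso et al. [4] developed a related replica theory of transfer learning. Baglioni et al. [5] found, by approximate theory and sampling, that kernel renormalization can fail when a few hidden units condense. Our bounds cover all nearly minimal solutions, condensed or not. Rigorous lower bounds for CL by successive projections [6, 7] concern forgetting. We know of no earlier proof of the overfitting phase of [1] in a one-hidden-layer ReLU network.

Chen et al. [8] designed the ascents and descents of the risk of overparameterized linear regression by choosing the feature distributions. Karakida and Akaho [9] described multiple descent in kernel CL. In Theorem 2 the neurons are exchangeable, the hidden layer is trained, and the loss diverges on an entire prescribed set of loads.

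Several of our tools are borrowed. In a linear network, minimal change is a variant of total least squares [10]. Adding and removing a few neurons is in the spirit of the cavity method [11]. We also use the martingale coupling of [12], the planting argument of [13], and the sparse/spread decomposition of [14].

**Task-Relation OPs.** The formula for $\alpha_c$ in [1] treats two kernels as proportional: the feature kernel $K$, and the kernel that measures the response to hidden-weight changes. Its authors flag this step as heuristic for nonlinear networks. Our examples make the ratio of the two vary over many scales. We do not claim that they contradict the unsimplified saddle-point equations of [1], or its benchmark results. They show that a rigorous law in $\gamma_{\rm sim}$ needs an assumption on the data.

**Architecture.** Widening a network can carry it into and out of the overfitting phase any number of times. In our examples the cause is the learning rule, not a lack of capacity. At every $\alpha>1$, the construction in Lemma 6 with $j=0$ gives a solution with vanishing forgetting and bounded test loss. For $\alpha\in S$, the learner passes over it for a cheaper one.

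**Extensions and Limitations.** We send the penalty to infinity before the size, whereas the replica calculation in [1] takes these limits in the opposite order. Both theorems use input dimension at least $P$ and real-valued labels. In Theorem 2 the condition number of $X$ diverges, although it can do so arbitrarily slowly in $P$. The exact phase boundary for partially similar tasks on well-conditioned inputs is not determined here.

---

# Supplementary Information

Both proofs use three elementary facts. Since $\phi$ is 1-Lipschitz,
$$\|(\phi(X(W+\Delta))-\phi(XW))a\|\le\|X\|_{\rm op}\|\Delta\|\,\|a\|. \tag{1}$$

Next, let $\tilde\phi(h)$ and $v(h)$ be the mean and variance of $\phi(h+\nu g)$ for a scalar standard Gaussian $g$. Then $\tilde\phi$ also satisfies (1), and $v$ is continuous with $0<v\le\nu^2$. With $H=X_2W_2$,
$$G\,\|Y_2\|^2=\|\tilde\phi(H)a_2-Y_2\|^2+\sum_{\mu,i}a_{2,i}^2\,v(H_{\mu i}). \tag{2}$$

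Finally, suppose every column of $H$ has norm at most $C\sqrt P$. Then at least half the entries of each column lie in $[-2C,2C]$, so
$$G\ge c(C,\nu)\,P\|a_2\|^2/\|Y_2\|^2. \tag{3}$$

## A Unrelated Tasks

### A.1 Notation

Write $X=X_2$, $Y=Y_2$ and $W=W_1$. Constants may depend on $\alpha,\Lambda,\nu$. Because the first teacher is drawn from the prior, $(W,a_1)$ has the prior law. It is also independent of $Y$.

Let $D_n(Y')$ be the infimum of the weight change needed to fit labels $Y'$ with the first $n$ neurons of an i.i.d. prior sequence extending $W$. It is nonincreasing in $n$, and $D=D_N(Y)$. Any change $\Gamma$ of the preactivations is produced by the weight change $X^+\Gamma$, of norm at most $\Lambda\|\Gamma\|$. Put
$$M=2\lceil P^{1/3}\rceil,\qquad \varepsilon=P^{1/3}\log^2P,\qquad m_0=(2\pi)^{-1/2}.$$

### A.2 Three Lemmas

**Lemma 1 (steering).** *For $M$ prior neurons, the following holds whp. For every readout $b$ with $(-1)^jb_j\ge1/(2\sqrt M)$ and every $r\in\mathbb R^P$, some weight change of norm at most $6\Lambda\|r\|$ changes the output by exactly $r$. Consequently, whp $D_N(Y')\le12\Lambda\sqrt P$ for all $Y'$.*

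*Proof.* Whp every input activates at least $M/8$ neurons of each parity. On input $\mu$, take the $q\ge M/8$ active neurons whose readouts have the sign of $r_\mu$. Raise their preactivations by a common amount so that the output changes by $r_\mu$. This amount is at most $2\sqrt M|r_\mu|/q$, so the change in row $\mu$ has norm at most $2\sqrt8|r_\mu|\le6|r_\mu|$.

For the consequence, take $b_j=(-1)^j/\sqrt M$. The output has mean square norm at most $P$ and is $\Lambda$-Lipschitz in the weights. Its norm is therefore at most $2\sqrt P$ whp. Steer it to $Y'/Q$, use the readout $Qb$, and let $Q\to\infty$. ∎

**Lemma 2 (imitation).** *One can couple $Y$ with $M$ i.i.d. prior neurons $W^*$ and a readout $b$ so that, whp, $(-1)^jb_j\ge1/(2\sqrt M)$ for all $j$ and $\|\phi(XW^*)b-Y\|\le\varepsilon/(6\Lambda)$. Moreover, for any subspace $V$ of dimension at most $N$ that is independent of $Y$, whp $\operatorname{dist}(Y,V)\ge c\sqrt P$.*

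*Proof.* Let $\xi_j$ be i.i.d. copies of $\phi(Xw)-m_0\mathbf 1$, with covariance $\Sigma$. We first show that for any unit vector $u$ there is a coupling with $\zeta\sim\mathcal N(0,\Sigma)$ such that
$$\mathbb E\Big\|\sum_ju_j\xi_j-\zeta\Big\|^2\le4\Lambda^6P\sum_ju_j^4. \tag{4}$$

Realize $w$ as the endpoint $B_1$ of a Brownian motion. Itô's formula gives $\xi=\int_0^1\Gamma_t\,dB_t$, where $\Gamma_t=\operatorname{diag}(p_t)X$ and $p_{t,\mu}=\mathbb P(x_\mu\cdot B_1>0\mid B_t)$. Since $\mathbb E\Gamma_t=X/2$,
$$\bar A_t:=\mathbb E\,\Gamma_t\Gamma_t^\top\succeq I/(4\Lambda^2).$$
The same lower bound holds for $\Sigma=\int_0^1\bar A_t\,dt$.

Let $A_t=\sum_ju_j^2\Gamma^j_t\Gamma_t^{j\top}$. By Lévy's characterization, $\sum_ju_j\xi_j=\int_0^1A_t^{1/2}d\tilde B_t$ for a Brownian motion $\tilde B$. Set $\zeta=\int_0^1\bar A_t^{1/2}d\tilde B_t$. Taking matrix elements between the eigenbases of $A_t$ and $\bar A_t$ gives $\|A_t^{1/2}-\bar A_t^{1/2}\|\le2\Lambda\|A_t-\bar A_t\|$. Independence gives $\mathbb E\|A_t-\bar A_t\|^2\le\Lambda^4P\sum_j u_j^4$. Itô's isometry now proves (4).

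Apply (4) conditionally on the teacher's readout $a^*$, with $u=a^*/\|a^*\|$. Writing $s=\mathbf 1\cdot a^*=O_p(1)$, we get
$$\big\|\,Y-\|a^*\|\zeta-m_0s\mathbf 1\,\big\|=O_p(1).$$
The distance claim follows by projecting onto $(V+\mathbb R\mathbf 1)^\perp$, which has dimension at least $P-N-1$.

Apply (4) again with $u_j=(-1)^j/\sqrt M$, and glue the two couplings along $\zeta$. For $b_j=\|a^*\|u_j+s/M$,
$$\phi(XW^*)b=\|a^*\|\sum_ju_j\xi_j+\frac sM\sum_j\xi_j+m_0s\mathbf 1 .$$
This is within $O_p(\sqrt{P/M})$ of $Y$, and $\sqrt{P/M}=o(\varepsilon)$. The condition on $b$ holds whp because $\|a^*\|\to1$. ∎

**Lemma 3 (removal).** *If $Y'$ is independent of $N+M$ i.i.d. prior neurons, then whp $D_N(Y')\le D_{N+M}(Y')+\varepsilon$.*

*Proof.* Let $\tilde D_n=\min(D_n(Y'),12\Lambda\sqrt P)$ and $N<n\le N+M$. We bound the average increase of $\tilde D_n$ when one neuron is deleted. There is no increase if $D_n\ge12\Lambda\sqrt P$. Otherwise, take a solution $(a,\Delta)$ with $\|\Delta\|\le D_n+1$. Let $H$ be its preactivation matrix, and let $h_\mu=\max_i|H_{\mu i}|$.

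Order the neurons with positive readout by decreasing readout. Delete one of them, $i$, other than the first. For each input $\mu$ that activates $i$, let $q$ be the number of earlier neurons that it also activates.

- If $q\ge1$, restore the output by raising these $q$ preactivations by a common amount. Their readouts are at least $a_i$, so the amount is at most $h_\mu/q$. The squared cost is at most $h_\mu^2/q$.
- If $q=0$, restore the output by raising the preactivation of the first neuron by at most $2h_\mu$.

Treat negative readouts in the same way, ordered by absolute value. Deleting a neuron with zero readout costs nothing.

In a given row, each value of $q$ occurs at most once per sign. So the squared costs, summed over rows and over all choices of $i$ except the two first neurons, total at most $C\log n\sum_\mu h_\mu^2$. Also $\sum_\mu h_\mu^2\le2PZ^2+CP$, where $Z$ is the largest absolute preactivation before the change and $\mathbb EZ^2\le C\log P$.

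The two excluded neurons contribute at most $24\Lambda\sqrt P/n$ to the average increase. Cauchy–Schwarz and exchangeability now give
$$\mathbb E\tilde D_{n-1}-\mathbb E\tilde D_n\le C\log P .$$
Sum over $n$ and apply Markov's inequality to $\tilde D_N-\tilde D_{N+M}\ge0$. By Lemma 1, the truncation has no effect whp. ∎

### A.3 Proof of Theorem 1

Let $Y'$ be an independent copy of $Y$. Construct $(Y,W^*,b)$ by Lemma 2, independently of $(W,Y')$, and use $W^*$ as neurons $N+1,\dots,N+M$. Work on the event that Lemmas 1–3 hold.

Let $(a,\Delta)$ be a solution for $Y$ with $\|a\|\le R$. By (1) and the distance bound in Lemma 2,
$$\Lambda R\|\Delta\|\ge\|Y-\phi(XW)a\|\ge c\sqrt P. \tag{5}$$

For $t\in[0,1]$, the output $Y^t=\phi(X(W+(1-t)\Delta))a$ is within $\Lambda Rt\|\Delta\|$ of $Y$. Steer the output of $(W^*,b)$ to $Y^t-Y'/Q$. The combined network with readout $Q(a,-b)$ then outputs exactly $Y'$. Put $A=6\Lambda^2R$ and let $Q\to\infty$. This gives
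$$D_{N+M}(Y')\le\|\Delta\|\sqrt{(1-t)^2+A^2t^2}+\varepsilon .$$

At $t=1/(1+A^2)$, the square root is at most $1-2\delta$, where $\delta=1/(8A^2)$. By (5), $\delta\|\Delta\|\ge cP^{1/2}R^{-3}\ge cP^{7/20}$, which exceeds $2\varepsilon$ for large $P$. Lemma 3 therefore yields
$$D_N(Y')\le(1-\delta)\|\Delta\|. \tag{6}$$

Let $\mathcal B(Y)$ be the event that some solution for $Y$ has $\|a\|\le R$ and $\|\Delta\|\le(1+\delta)D_N(Y)$. By (5) and (6), outside an event of probability $o(1)$, $\mathcal B(Y)$ implies $D_N(Y')<D_N(Y)$. By symmetry, $\mathcal B(Y')$ likewise implies the reverse strict inequality. The two events are conditionally independent given $W$, so
$$\mathbb P(\mathcal B(Y))^2\le\mathbb E\,\mathbb P(\mathcal B(Y)\mid W)^2=\mathbb P(\mathcal B(Y)\cap\mathcal B(Y'))\to0 .$$
This proves part 1.

For part 2, take $R=P^{1/20}$. If $\|a_2\|\le R$, then part 1 and $\|\Delta\|\le D+1$ give $\delta\|\Delta\|<2$, contradicting (5). So whp $\|a_2\|^2\ge P^{1/10}$. By Lemma 1 and Gaussian concentration, whp all columns of $XW_2$ have norm at most $C\sqrt P$. Since $\mathbb E\|Y\|^2=P/2$, (3) gives $G\ge P^{1/11}$ whp.

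The readout $a_1$ is independent of $(W_1,W_2)$. The numerator of $F$ therefore has conditional mean at most $\Lambda^2\|\Delta\|^2/N$, which is bounded whp. Lemma 2, applied to task 1, gives $\|Y_1\|^2\ge cP$ whp. Hence $F=O_p(1/P)$.

Finally, a network that learns task 2 alone has the prior law. The numerator of $G^0$ thus has mean at most $\nu^2P$, and $G^0=O_p(1)$. ∎

## B Prescribed Phase Diagrams

We build one task pair for each large integer $k$. The parameters are chosen in the order
$$k,\quad\rho,\quad\eta,\quad\epsilon_1,\quad L,\quad n .$$
Here $\rho,\eta,\epsilon_1$ are small and $L,n$ are large, each in terms of the preceding ones, and $1/\eta$ is an integer. We set $P=kn$.

In this part, "whp" refers to $n\to\infty$ with the other parameters fixed, uniformly over $P/k\le N\le P$. At the end we take $n$ so large that the total failure probability is below $1/k$, and let $k\to\infty$. Constants $C(\cdot)$ and $c(\cdot)$ depend only on their listed arguments and on $\gamma$.

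### B.1 Construction

**Inputs.** Let $1/k=t_0<t_1<\dots<t_J=1$ consist of $1/k$, $1-\eta$, $1$, and all multiples of $\eta$ in $(1/k,1)$ within distance $3\eta$ of $\{1/\alpha:\alpha\in S\}$. Define radii by $\epsilon_{j+1}=\epsilon_j^3$.

There are $n$ clusters. For $1\le j\le J$, give radius $\epsilon_j$ to $(t_j-t_{j-1})P/(k-1)$ of them. These counts are integers when $n$ is a multiple of $(k-1)/\eta$. Take orthonormal vectors $e_{p,l}$. A cluster $p$ of radius $\epsilon$ consists of a *center* $x_{p,0}=e_{p,0}$ and *satellites*
$$x_{p,l}=\omega e_{p,0}+\epsilon e_{p,l},\qquad\omega=\sqrt{1-\epsilon^2},\qquad1\le l<k .$$
The centers form *level* 0, and the satellites of radius $\epsilon_j$ form level $j$. Levels $0,\dots,j$ thus contain $t_jP$ inputs. Note that $\|X\|_{\rm op}\le\sqrt k$.

**Slope coordinates.** Define an invertible map $T$ on $\mathbb R^P$ by
$$(TY)_{p,0}=Y_{p,0},\qquad(TY)_{p,l}=(Y_{p,l}-Y_{p,0})/\epsilon,$$
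and let $\Psi(W)=T\phi(XW)$. Put $h_{pi}=w_i\cdot e_{p,0}$ and $g_{pli}=w_i\cdot e_{p,l}$. The center entries of $\Psi$ are $\phi(h)$, with prior mean $m_0=(2\pi)^{-1/2}$. The satellite entries are
$$\psi(h,g)=\frac{\phi(\omega h+\epsilon g)-\phi(\omega h)}\epsilon-\frac{1-\omega}\epsilon\phi(h). \tag{7}$$
They have mean zero, are bounded by $|g|+|h|$, and tend to $g\,1_{h>0}$ as $\epsilon\to0$.

Let $\bar\Psi$ be $\Psi$ minus its prior mean. The prior covariance $\Sigma$ of a column is block diagonal. Its blocks $\Sigma_p$ tend to $\operatorname{diag}(\frac12-\frac1{2\pi},\frac12,\dots,\frac12)$ as $\epsilon_1\to0$. We may therefore assume $I/4\preceq\Sigma\preceq I$.

**Labels.** Let $y,y'$ be independent vectors with independent cluster blocks. Each block has law $\mathcal N(0,\Sigma_p)$ conditioned on $\|\Sigma_p^{-1/2}y_p\|\le L$. Set
$$z=\sqrt\rho\,y'\ \text{ on levels below }J,\qquad z=\sqrt{\rho+(\gamma^{-2}-1)/\eta}\;y'\ \text{ on level }J,$$
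$$Y_1=T^{-1}y,\qquad Y_2=\frac{\gamma}{\sqrt{1+\rho}}\,T^{-1}(y+z).$$

By the law of large numbers, whp $P/4\le\|Y_1\|^2\le P/2$ and $\|T^{-1}z\|^2\le P/k$. Likewise, whp
$$y^\top\Sigma^{-1}y/P,\qquad y^\top\Sigma^{-1}z/P,\qquad z^\top\Sigma^{-1}z/P$$
are within $1/k$ of $1$, $0$ and $\gamma^{-2}-1$, respectively.

The matrix $(TKT^\top)^{-1}$ differs from $\Sigma^{-1}$ by a rank-one matrix of norm at most 4. This changes the three unnormalized forms by $O_p(1)$. The three limits displayed in Theorem 2 follow.

Rescaling $Y_2$ only rescales $a_2$, and leaves $\Delta$, $F$ and $G$ unchanged. When analyzing the learner we therefore drop the prefactor of $Y_2$. Write $\Psi=\Psi(W_1)$, so that $\Psi a_1=y$. With $b=a-a_1$, the pair $(a,\Delta)$ is a solution exactly when
$$z-\Psi b=Ea,\qquad E=\Psi(W_1+\Delta)-\Psi. \tag{8}$$
The vector $z$ is independent of $(W_1,a_1)$. A subscript $\le j$ restricts to levels $0,\dots,j$.

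### B.2 The Posterior of the First Task

Call a property of $(W,a)$ *typical* if it fails with prior probability at most $e^{-cn}$ for large $n$, where $c>0$ does not depend on $n$, $N$ or $L$. We use only finitely many such properties. Two of them are $\|a\|\le2$ and $\max_i\|Xw_i\|^2\le2P$.

**Lemma 4 (transfer).** *If $L$ is large enough, a typical property holds whp for $(W_1,a_1)$. If $\gamma=1$, it also holds whp for a network that learns task 2 alone.*

*Proof.* Under the prior and given $a$, the blocks of $\Psi(W)a$ are independent. Each has the form $\sum_ia_i\psi_i$ with i.i.d. $\psi_i\in\mathbb R^k$. Let $\mathcal A$ be the set of $a$ for which $|\,\|a\|-1|$, $\|a\|_\infty$ and $|\mathbf 1\cdot a|$ are all at most $N^{-1/4}$. Its prior mass is at least $cN^{-1/4}$.

We claim that along any sequence $a\in\mathcal A$, the law of a block dominates a nonnegative function that converges uniformly to the density of $\mathcal N(0,\Sigma_p)$.

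On the set $\{1<h<2,\ \max_l|g_l|<1\}$, the vector $\psi_i$ is an invertible linear function of $(h,g)$. Its law therefore dominates $q$ times the uniform law on some cube, with $q>0$. So we may write $\psi_i=\psi_i'+\iota_iU_i$. Here $\iota_i$ is Bernoulli$(q)$, and $U_i$ is uniform on a centered cube and independent of $(\psi_i',\iota_i)$.

Whp $\sum_i a_i^2\iota_i=q+o(1)$. Given such $\iota$, the sum $\sum_i a_i\iota_iU_i$ is log-concave and converges in law to a nondegenerate Gaussian. Log-concave densities that converge weakly to a continuous density converge uniformly [15, Proposition 2]. By Lindeberg's theorem, $\sum_i a_i\psi_i'$ converges in law to the centered Gaussian with the complementary covariance. Convolving proves the claim.

Each block of $y$ has bounded support. Hence, on the support of $y$, the prior law of $\Psi(W)a$ dominates $e^{-o(n)}\mathcal N(0,\Sigma)$. The law of $y$ is at most $e^{\delta_Ln}\mathcal N(0,\Sigma)$, where $\delta_L\to0$ as $L\to\infty$. The posterior probability of failure, averaged over $y$, is therefore at most $e^{\delta_Ln+o(n)-cn}$.

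For $\gamma=1$, the vector $TY_2=(y+\sqrt\rho\,y')/\sqrt{1+\rho}$ has bounded blocks and law at most $e^{2\delta_Ln}\mathcal N(0,\Sigma)$. The same argument applies. ∎

### B.3 Invertibility Away from Square Systems

**Lemma 5.** *Partition the rows and the columns of an $m\times d$ matrix $U$ into groups of size at most $k$. Suppose the resulting blocks are independent and centered, have covariance at least $I/4$, and have entries with sub-Gaussian norm at most an absolute constant. Let $d\le(1-\theta)m$ with $\theta>0$ fixed. Then, except with probability exponentially small in $m$, $\|U\|_{\rm op}\le C(k)\sqrt m$ and*
$$\|Ub+s\mathbf 1\|_1\ge c(k,\theta)\,m\|b\|\qquad\text{for all }b\in\mathbb R^d,\ s\in\mathbb R .$$

*Proof.* Constants here depend on $k$. For unit vectors $u,b$, the variable $u^\top Ub$ is sub-Gaussian with bounded norm, so a net argument gives the operator bound. It then suffices to treat unit $b$ and $|s|\le C$. The function $f(b,s)=\|Ub+s\mathbf 1\|_1/m$ is $C$-Lipschitz.

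Fix $(b,s)$. The pieces $Z_I$ of $Ub+s\mathbf 1$ on the row groups $I$ are independent, with covariance at least $I/4$ and bounded fourth moments. The Paley–Zygmund and Chernoff inequalities give $\mathbb P(f\le c_1)\le e^{-c_1m}$.

Call $b$ *sparse* if it is supported on at most $\sigma m$ column groups. Pairs with $b$ sparse have a net of any fixed mesh and size $\exp(O(\sigma\log(1/\sigma)m))$. Choose $\sigma=\sigma(k)$ small. A union bound gives $f\ge c_1/2$ whenever $b$ is within some distance $r=r(k)>0$ of a sparse unit vector.

For any other $b$, the column groups of squared norm at most $1/(\sigma m)$ together carry norm at least $r/2$. By the multivariate Berry–Esseen theorem, their contribution to $Z_I$ is asymptotically Gaussian, uniformly in $b$, with covariance at least $r^2I/16$. So for fixed small $t$ and large $m$,
$$\mathbb P(\|Z_I\|_1\le t)\le(Ct)^{|I|}.$$

If $f\le t\theta/(2k)$, the groups with $\|Z_I\|_1>t$ contain at most $\theta m/2$ rows. This has probability at most $2^m(Ct)^{(1-\theta/2)m}$. The remaining pairs $(b,s)$ have a net of mesh $c\theta t$ and size $(C/(\theta t))^{d+1}$. Since $d\le(1-\theta)m$, the product of these two numbers is exponentially small once $t=t(k,\theta)$ is small enough. ∎

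The operator bound does not use the assumptions on covariance or aspect ratio beyond $d\le m$. In particular, $\|\bar\Psi\|_{\rm op}\le C(k)\sqrt P$ is typical.

### B.4 The Cost of Changing Slopes

**Lemma 6 (upper bound).** *Let $\theta\in\{1/k,\eta\}$, $0\le j\le J-2$ and $t_jP\le N-\theta P$. Then whp*
$$D+1\le C(k,\theta)\sqrt{\rho\,\epsilon_{j+1}P}.$$

*Proof.* Set aside the last $\lceil\theta P/2\rceil$ neurons as a reserve.

*Step 1: fit levels $\le j$ with the readout.* Apply Lemma 5 to the transpose of $\bar\Psi_{\le j}$, restricted to the other neurons. It shows that this restricted matrix has a right inverse with range in $\mathbf 1^\perp$ and operator norm at most $C(k,\theta)/\sqrt P$. Let $b$ be the image of $z_{\le j}$, extended by zero on the reserve. Whp $\|b\|\le C(k,\theta)\sqrt\rho$.

Since $\mathbf 1\cdot b=0$, we have $\Psi b=\bar\Psi b$. The residual $r=z-\Psi b$ therefore vanishes on levels $\le j$. Let $\epsilon_{(\mu)}$ denote the radius of satellite $\mu$. Whp
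$$\sum_\mu\epsilon_{(\mu)}r_\mu^2\le C(k,\theta)(\rho\epsilon_{j+1}+\epsilon_J)P\le2C(k,\theta)\rho\epsilon_{j+1}P, \tag{9}$$
because $\epsilon_J\le\epsilon_{j+1}^3$ and we may take $\epsilon_1^2\le\rho$.

Given $W_1$, each $r_\mu$ is a linear form in the independent bounded blocks of $y'$, with coefficient norm bounded in $n$. Hoeffding's inequality gives $\|r\|_\infty\le\log P$ whp.

*Step 2: remove the residual by shifting kinks.* For a satellite $(p,l)$ of radius $\epsilon$, let $\mathcal I$ be the set of reserve neurons with
$$a_{1,i}\ge N^{-1/2},\qquad -3\epsilon\le h_{pi}\le-2\epsilon,\qquad g_{pli}\ge4,\qquad g_{pl'i}\le0\ \text{ for }l'\ne l .$$
By Chernoff's inequality, it is typical that $|\mathcal I|\ge c(k,\theta)\epsilon P$ for all satellites. For $i\in\mathcal I$, add to $h_{pi}$ the amount
$$\delta=\frac{\epsilon\,r_{p,l}}{\omega\sum_{i\in\mathcal I}a_{1,i}} .$$
For large $n$, we have $|\delta|\le2\epsilon|r_{p,l}|\sqrt P/|\mathcal I|\le\epsilon$. These neurons therefore stay active on $x_{p,l}$ and silent on the rest of the cluster. Other clusters are unaffected. The output changes by exactly $\epsilon r_{p,l}$ at $x_{p,l}$, and nowhere else.

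The sets $\mathcal I$ within one cluster are disjoint, so all these changes can be made together. With readout $a_1+b$, they form a solution. Each change has squared norm $|\mathcal I|\delta^2\le C(k,\theta)\epsilon r_{p,l}^2$. Sum using (9). The additive 1 is absorbed for large $n$. ∎

**Lemma 7 (lower bound).** *Let $j\ge1$. For all $a$ and $\Delta$,*
$$\|E_{\le j}\,a\|\le C(k)\,\epsilon_j^{-1}\|a\|\,\|\Delta\|. \tag{10}$$
*It is also typical that, for all $a$ and $\Delta$, the restriction of $Ea$ to levels $1,\dots,j$ has $\ell^1$ norm at most*
$$C(k)\sqrt{P/\epsilon_j}\;\|a\|\,\|\Delta\|. \tag{11}$$

*Proof.* Inequality (10) follows from (1) and the definition of $T$.

Consider the first term of (7) as a function of $h$. It is $1/\epsilon$-Lipschitz, takes values between $0$ and $g$, and is constant on each of the half-lines $\pm h\ge2\epsilon|g|$. If $|h|>4\epsilon|g|$, it can change only when $h$ moves by more than $|h|/2$, and then by at most $|g|$. The second term of (7) is 1-Lipschitz in $h$, and $\psi$ is 1-Lipschitz in $g$. Hence, for changes of any size,
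$$|\psi(h+\delta,g+\delta')-\psi(h,g)|\le\ell\,(|\delta|+|\delta'|),\qquad\ell=1+\min\Big(\frac1\epsilon,\frac{4|g|}{|h|}\Big).$$

The integral over $h\in\mathbb R$ of the squared minimum is $16|g|/\epsilon$, so $\mathbb E\ell^2\le C/\epsilon$. By Hoeffding's inequality over clusters, it is typical that $\sum_\mu\ell_{\mu i}^2\le CP/\epsilon_j$ for every neuron $i$, where $\mu$ ranges over levels $1,\dots,j$.

By Cauchy–Schwarz, column $i$ of $E$ has $\ell^1$ norm at most $C(k)\sqrt{P/\epsilon_j}\,\|\Delta_i\|$ on these levels. Multiply by $|a_i|$ and sum over $i$. ∎

### B.5 Proof of Theorem 2

Fix $\alpha>1$, take $k$ large, and let $(a,\Delta)$ be any solution with $\|\Delta\|\le D+1$. In both cases below Lemma 6 applies. So, for $\epsilon_1$ small,
$$\|X\|_{\rm op}\|\Delta\|\le\sqrt P/k. \tag{12}$$
By (1), this gives $F\le16/k^2$.

**Case $\alpha\notin S$.** Since $S$ is closed, for large $k$ no $t_j$ lies within $3/k$ of $1/\alpha$. So some $j\le J-2$ satisfies
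$$t_jP\le N-2P/k,\qquad t_{j+1}P\ge N+2P/k .$$
Lemma 6 with $\theta=1/k$ gives $\|\Delta\|\le C(k)\sqrt{\rho\epsilon_{j+1}P}$.

Levels $1,\dots,j+1$ contain at least $N+P/k$ rows, all centered. Restrict (8) to these rows, and use Lemma 5 and (11):
$$c(k)P\|b\|\le\|\Psi b\|_1\le\|z\|_1+\|Ea\|_1\le C(k)\sqrt\rho\,P\,(1+\|a\|).$$
The radius $\epsilon_{j+1}$ has canceled. Since $\|a\|\le2+\|b\|$, taking $\rho$ small gives $\|b\|\le C(k)\sqrt\rho\le1/k$. Restoring the prefactor of $Y_2$ yields $\|a_2-\gamma a_1\|\to0$.

To bound $G$, let $\chi$ be $\phi$ or $\tilde\phi$. Write $\chi(XW_1)=U_\chi+m_\chi\mathbf 1\mathbf 1^\top$, where $m_\chi$ is the prior mean of an entry. The entries of $U_\chi$ have prior variance at most 1. By Gaussian concentration and a net argument, it is typical that
$$\|U_\chi a_1\|\le3\sqrt P,\qquad\|U_\chi\|_{\rm op}\le C(k)\sqrt P .$$
For $\rho$ small, it follows that $\|U_\chi a\|\le4\sqrt P$.

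By (1) and (12), $\|\phi(XW_1)a\|\le2\sqrt P$. Taking $\chi=\phi$ gives $m_0|\mathbf 1\cdot a|\le6$. Taking $\chi=\tilde\phi$ then bounds $\|\tilde\phi(XW_2)a\|/\sqrt P$ in terms of $\nu$ alone. By (2), $G\le C_\nu$.

When $\gamma=1$, Lemma 4 lets us apply the same estimate, with $b=0$ and $\Delta=0$, to a network that learns task 2 alone. This gives $G^0\le C_\nu$ at every $\alpha>1$.

**Case $\alpha\in S$.** For large $k$, some $t_j$ with $1\le j\le J-2$ lies in $[1/\alpha-3\eta,\,1/\alpha-2\eta]$. Then $m=t_jP$ satisfies
$$N-3\eta P\le m\le N-\eta P .$$
Lemma 6 with $\theta=\eta$ gives $\|\Delta\|\le C(k,\eta)\,\epsilon_j^{3/2}\sqrt P$. Suppose that $\|a\|\le k$, so that $\|b\|\le2k$. By (8) and (10),
$$\|z_{\le j}-\Psi_{\le j}b\|\le C(k,\eta)\sqrt{\epsilon_1P}. \tag{13}$$

We show that so accurate a fit is impossible, using [16, Theorem 1.3]. It concerns $m\times N$ matrices $U$ with independent, centered, isotropic columns. Each column consists of independent blocks of size $o(m)$, and the entries have uniformly bounded fourth moments. If $m/N\to\lambda\in(0,\infty)$, the spectral distribution of $UU^\top/N$ converges almost surely to the Marchenko–Pastur law with parameter $\lambda$.

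Apply this to the whitened version of $\bar\Psi_{\le j}$, along subsequences on which $m/N\in[1-3k\eta,1]$ converges. Set $\tau=\rho/(16k)^2$. At $\lambda=1$, the limiting mass of $[0,\tau^2]$ is
$$\frac1\pi\int_0^\tau\sqrt{4-x^2}\,dx>0.55\,\tau .$$
So for $\eta$ small and $n$ large, the expected number of singular values at most $\tau\sqrt N$ exceeds $0.53\,\tau N$.

Undoing the whitening cannot increase singular values, because $\Sigma\preceq I$. Restoring the mean, or replacing one column, changes the count by at most one. By McDiarmid's inequality, it is therefore typical that $\Psi_{\le j}$ has at least $\tau N/2$ singular values at most $\tau\sqrt N$.

Let $\Pi$ project onto the corresponding left singular vectors. It is independent of $z$. For $L$ large, the covariance of $z_{\le j}$ is at least $\rho I/5$. Given $\Pi$, the variable $\|\Pi z_{\le j}\|^2$ thus has mean at least $\rho\tau N/10$. Its variance is $O(n)$, since the blocks of $z$ are independent, centered and bounded. Hence whp
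$$\|\Pi z_{\le j}\|\ge\tfrac14\sqrt{\rho\tau N}=4k\tau\sqrt N,\qquad\text{whereas}\qquad\|\Pi\Psi_{\le j}b\|\le2k\tau\sqrt N .$$
The left side of (13) is therefore at least $2k\tau\sqrt N\ge\tau\sqrt P$. This contradicts (13) once $\epsilon_1$ is small in terms of $k,\rho,\eta$.

Thus whp $\|a\|>k$. By (12), the columns of $XW_2$ have norm at most $2\sqrt P$, so (3) gives $G\ge c(\nu)k^2$. Letting $k\to\infty$ completes the proof. ∎
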